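\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\bf The Exact Accuracy of Kendall Interaction Screening in Classification Problems with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kendall Interaction Filter scores a couple of predictors by the mean absolute difference between its within-class and overall Kendall's $\tau$. Its sure screening property rests on a uniform error bound for the scores, proved for balanced classes at the rate $K\sqrt{\log(pK)/n}$, where $n$ is the sample size, $p$ the dimension and $K$ the number of classes. We determine the best possible bound. With no assumption on the predictors or the class probabilities, the minimax uniform error is of order $\min(1,\psi)$, where
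\[
\psi^2=\frac{K+\log p}{n\log(e+K/\log p)} .
\]
When $K\gg\log p$ and $n\gg K\log(K/\log p)$, it is asymptotic to $\frac{3\sqrt3}{4}\beta\psi$, where $\beta=0.28016\ldots$ is Bernstein's constant. A bias-corrected filter attains these bounds, whereas the empirical filter does not attain the rate. We deduce sure screening under much weaker conditions, which even allow more classes than observations, and we find the exact score gap needed for ranking consistency.
\end{abstract}

\noindent{\it Keywords:} Sure screening; Features ranking; Kendall's $\tau$; Minimax risk; Bernstein's constant.

\section{Introduction}

A classification problem with $p$ predictors has $p(p-1)/2$ candidate interactions, usually far too many to fit jointly. A screening method gives each couple a score and keeps the couples with the highest scores. Its guarantees typically follow from a bound on the largest error among the estimated scores. That bound decides how weak a signal may be, and how many predictors and classes can be handled.

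\subsection{Related work}

Sure screening was introduced by Fan and Lv \cite{FL}. Cui, Li and Zhong \cite{CLZ} screened main effects with a diverging number of classes. Moryoussef and Kipnis \cite{MK} recently found phase transitions in a model with rare and weak features and logarithmically many classes. Interaction screening for classification was studied in \cite{FKLZ,RDF}, among others.

Our starting point is the Kendall Interaction Filter (KIF) of Anzarmou, Mkhadri and Oualkacha \cite{AMO}; a variant for continuous responses appears in \cite{CBO}. Theorem 1 of \cite{AMO} assumes that all class probabilities are of order $1/K$ and that
\begin{equation}\label{old}
K=O(n^d),\qquad d<\tfrac12-r,\qquad \log p=o\big(n^{1-2(r+d)}\big).
\end{equation}
It concludes that, with probability tending to one, every empirical score is within $cn^{-r}$ of its population value. Hence all couples with score above $2cn^{-r}$ are retained. We know of no lower bound for estimating these scores.

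The closest results come from the estimation of nonsmooth functionals. Lepski, Nemirovski and Spokoiny \cite{LNS} estimated polynomial approximations without bias, and obtained lower bounds from priors with matching moments. We use both ideas. For the average absolute value of Gaussian means, Cai and Low \cite{CL} found the exact minimax constant when the means are bounded, and the rate when they are not. Their constant also involves $\beta$. A logarithmic gain over the plug-in estimator is known for entropy and for the $L_1$ distance on large alphabets \cite{VV,WY,JHW}, and for populations of binomial parameters \cite{VKVK}.

These results do not cover the KIF. Here each class carries an arbitrary distribution, of which Kendall's $\tau$ is a quadratic functional. The error must also be controlled for possibly exponentially many couples, all of which share the same labels.

\subsection{Our proposal}

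We keep the population score of \cite{AMO} and change its estimator. The new estimator is still based on ranks, and it improves Theorem 1 of \cite{AMO} as follows. Write $m=n^{1-2r}$.
\begin{itemize}
\item The balance assumption is removed, and \eqref{old} is replaced by
\[
\log p=o(m),\qquad K=o\big(m\log(m/\log p)\big).
\]
These conditions are necessary and sufficient for uniform error $o(n^{-r})$.
\item For $r>0$ and $\log p=o(m)$, the largest number of classes for which any estimator can guarantee uniform error $cn^{-r}$ is asymptotic to
\[
\frac{16c^2}{27\beta^2}\,m\log(m/\log p).
\]
\item With many classes, we find the smallest gap between scores that permits consistent ranking, including its constant.
\end{itemize}
For example, at $r=1/4$, condition \eqref{old} requires $K^2\log p=o(\sqrt n)$. We allow $K\asymp\sqrt n$ together with any $\log p=o(\sqrt n)$.

Section 2 defines the estimator and Section 3 states the results. Section 4 compares it with the empirical filter, and Section 5 discusses the scope of the results. The proofs are in the appendices.

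\section{Methodology}

We observe $n$ independent copies of $(X,Y)$, with $X\in\mathbb R^p$, $Y\in\{1,\dots,K\}$ and $K,p\ge2$. For a couple $j<l$, let $h(x,x')$ be either of
\[
\operatorname{sign}\{(x_j-x_j')(x_l-x_l')\},\qquad 2\cdot\one\{(x_j-x_j')(x_l-x_l')>0\}-1 .
\]
The two kernels agree when there are no ties, and all our results hold for both. For an independent copy $(X',Y')$, put
\[
\pi_k=\PP(Y=k),\qquad \tau=\EE h(X,X'),\qquad \tau_k=\EE\{h(X,X')\mid Y=Y'=k\},
\]
with $\tau_k=0$ if $\pi_k=0$. The KIF score is
\[
w_{j,l}=\sum_{k=1}^K\pi_k|\tau_k-\tau| .
\]
We write $\|\cdot\|_\infty$ for the maximum absolute value over all couples. Let $L\ge\log p$; \emph{unless stated otherwise, $L=\log p$}. Define
\[
\ell=\log(e+K/L),\qquad \psi=\sqrt{\frac{K+L}{n\ell}},\qquad \sigma=\frac{3\sqrt3}{4}.
\]
Since $Le^\ell=K+eL$, we have
\begin{equation}\label{psi}
\frac Ln\le\frac{Le^{\ell-1}}{n\ell}\le\psi^2\le\frac{Le^\ell}{n\ell}.
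\end{equation}

We need two classical facts. Let $E_D$ be the uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree at most $D$. Bernstein \cite{B14} proved that $DE_D$ converges to a positive constant $\beta$. Moreover, there is an entire function $F$ of exponential type at most one, real on $\mathbb R$, with
\begin{equation}\label{F}
\sup_{x\in\mathbb R}\big|F(x)-|x|\big|=\beta ;
\end{equation}
see \cite{B38,Lub}.

Fix $\eta\in(0,1/10]$. Fix also a couple, and drop its indices. If $n<2/\eta$, set $\tilde w=0$. Otherwise, let $t$ be the empirical Kendall's $\tau$, that is, the $U$-statistic with kernel $h$, of the first $\lceil\eta n\rceil$ observations. The remaining $n_1\ge(1-3\eta/2)n$ observations are used to estimate $\sum_k\pi_k|\tau_k-t|$. There are two cases.

\paragraph{Large classes: $n\ge K\ell$.}
Let $N_k$ be the number of remaining observations in class $k$, and let $\hat\pi_k=N_k/n_1$. Form $B_k=\lfloor N_k/b\rfloor$ disjoint blocks of size $b=\lceil2/\eta\rceil+1$ from them. Let $Z_{k,1},\dots,Z_{k,B_k}$ be the empirical Kendall's $\tau$ of these blocks, with average $\bar Z_k$. For $B_k\ge1$, put
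\begin{gather*}
A_k=|\bar Z_k-t|,\qquad \Omega_k=\min\Big\{\frac{\eta B_k}{10},\ \frac{1-2\eta}{\sigma}\sqrt{bB_k\ell}\Big\},\\
U_k=\sum_{j=0}^{B_k}\frac{F^{(j)}(0)\,\Omega_k^{j-1}}{j!}\binom{B_k}{j}^{-1}e_j(Z_{k,1}-t,\dots,Z_{k,B_k}-t),
\end{gather*}
where $e_j$ is the $j$th elementary symmetric polynomial. Both $A_k$ and $U_k$ estimate $|\tau_k-t|$. In a large class, $U_k$ has the smaller worst-case bias but heavier tails, so we truncate the correction, as in robust mean estimation \cite{Cat}. With $[\cdot]_\kappa$ denoting projection on $[-\kappa,\kappa]$, define
\begin{equation}\label{estA}
\tilde w=\sum_{k:B_k\ge1}\Big\{\hat\pi_kA_k+\big[\hat\pi_k(U_k-A_k)\big]_\kappa\Big\},\qquad \kappa=\sqrt{\frac{e^{(1-\eta)\ell}}{nL}} .
\end{equation}

\paragraph{Small classes: $n<K\ell$.}
Now many classes may be seen once or never, and their contribution has to be extrapolated. Let $\Lambda=\lceil\ell/10\rceil$, and let $|z-t|=\sum_{j\ge0}a_jT_j(z)$ be the Chebyshev expansion on $[-1,1]$. For $1\le j\le\Lambda/4$, put $d_j=\lfloor\Lambda/(4j)\rfloor+1$ and define the polynomials
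\[
\Phi_j(y)=\frac{1-T_{d_j}(1-2y)}{2d_j^2y},\qquad
\phi_j=\sum_{i=0}^{2j}\binom{4j}{i}\Phi_j^{\,i}(1-\Phi_j)^{4j-i},
\]
\[
G(y,z)=a_0+\sum_{1\le j\le\Lambda/4}a_j\phi_j(y)T_j(z)=\sum_{\alpha,\gamma}g_{\alpha,\gamma}\,y^\alpha z^\gamma .
\]
Lemma 3 shows that only monomials with $2\gamma\le\alpha\le\Lambda$ occur.

From the remaining observations, form disjoint batches $0,\dots,\Lambda$ of size $n_2=\lfloor n_1/(\Lambda+1)\rfloor$. If $n_2=0$, set $\tilde w=0$. Let $I_{k,i,s}$ indicate that batch $s$ has at least $i$ members of class $k$, and in that case let $X_{k,i,s}$ be the $i$th member. Define
\begin{equation}\label{estB}
\tilde w=\frac1{n_2}\sum_{k=1}^K\sum_{i=1}^{n_2}\ \sum_{\alpha,\gamma}g_{\alpha,\gamma}\prod_{s=0}^{\alpha}I_{k,i,s}\prod_{s=1}^{\gamma}h(X_{k,i,2s-1},X_{k,i,2s}),
\end{equation}
where a term is zero if one of its indicators is zero.

\medskip
As in \cite{AMO}, the selected set is $\tilde S=\{(j,l):\tilde w_{j,l}>cn^{-r}\}$, where $c>0$ and $0\le r<1/2$ are fixed.

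\section{Theoretical results}

Below, $C$ denotes a positive absolute constant, and $C_\eta$ one that depends only on $\eta$. Their values may change from line to line. In limits, $K$, $p$ and the law of $(X,Y)$ may vary with $n$. We write $\EE'$ and $\Var'$ for moments given $t$ and the labels of the remaining observations. Three lemmas describe the building blocks of $\tilde w$.

\begin{lemma}
For every distribution, the empirical Kendall's $\tau$ of $b\ge2$ independent observations has variance at most $\sigma^2/b+2/\{b(b-1)\}$.
\end{lemma}

\begin{lemma}
If $B_k\ge1$, then
\[
\big|\EE'U_k-|\tau_k-t|\big|\le\frac{\beta}{\Omega_k}+\frac C{B_k},\qquad
\Var'(U_k)\le\frac{Ce^{(1-\eta)\ell}}{\Omega_k^2}.
\]
\end{lemma}

\begin{lemma}
For every $t\in[-1,1]$, we have $g_{\alpha,\gamma}=0$ unless $2\gamma\le\alpha\le\Lambda$. Moreover $\sum|g_{\alpha,\gamma}|\le7e^{4\Lambda}$, and
\[
\big|G(y,z)-|z-t|\big|\le\frac{51}{\Lambda\sqrt y}\qquad(0<y\le1,\ |z|\le1).
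\]
\end{lemma}

The proofs are in Appendices A--C. The question behind Lemma 1 goes back to Daniels and Kendall \cite{DK}. The lemma itself is a consequence of the known extremal variance of the degrees of a graph \cite{AK,Bell}.

Let $S$ be the set of relevant couples. We use the following conditions, each only where it is named.
\begin{itemize}
\item[(C1)] $\min_{(j,l)\in S}w_{j,l}>2cn^{-r}$.
\item[(C2)] With $m=n^{1-2r}$, we have $L=o(m)$ and $K=o\{m\log(m/L)\}$.
\item[(C3)] $K/L\to\infty$ and $n/(K\ell)\to\infty$.
\end{itemize}
Condition (C1) is the signal condition of \cite{AMO}. Condition (C2) replaces \eqref{old}, and it is equivalent to $\psi=o(n^{-r})$. Condition (C3) describes the regime in which we obtain exact constants.

\begin{theorem}[Sure screening property]
The following hold uniformly over all laws of $(X,Y)$.
\begin{itemize}
\item[i.] For all $n,K,p$, all $L\ge\log p$ and all $u\ge1$,
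\[
\PP\big(\|\tilde w-w\|_\infty>C_\eta u\psi\big)\le4e^{-uL}.
\]
\item[ii.] Under (C2), $\PP(\|\tilde w-w\|_\infty\le cn^{-r})\to1$. If (C1) also holds, then
\[
\PP\big(S\subseteq\tilde S\subseteq\{(j,l):w_{j,l}>0\}\big)\to1 .
\]
\item[iii.] Under (C3), $\PP\big(\|\tilde w-w\|_\infty\le(1+5\eta)\beta\sigma\psi\big)\to1$.
\end{itemize}
\end{theorem}

The proof is in Appendix D. Part i also improves the exponent of the failure probability. Under \eqref{old}, take $u=1$ and $L=c'n^{1-2r}$ with $c'>0$ small. The error then exceeds $cn^{-r}$ with probability at most $4\exp(-c'n^{1-2r})$ for large $n$. The exponent in \cite{AMO} is of order $n^{1-2r-2d}$.

Next we show that Theorem 1 is optimal. Let
\[
\mathcal R(n,K,p)=\inf_{\hat w}\sup_P\EE_P\|\hat w-w\|_\infty ,
\]
where $\hat w$ ranges over all estimators and $P$ over all laws of $(X,Y)$.

\begin{theorem}[Minimax property]\leavevmode
\begin{itemize}
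\item[i.] For all $n\ge1$ and $K,p\ge2$,
\[
C^{-1}\min(1,\psi)\le\mathcal R(n,K,p)\le C\min(1,\psi).
\]
\item[ii.] Under (C3),
\[
\mathcal R(n,K,p)=\big(1+o(1)\big)\,\frac{3\sqrt3}{4}\,\beta\,\sqrt{\frac{K}{n\log(K/\log p)}} .
\]
Moreover, for every $\epsilon\in(0,1)$ and every sequence of estimators,
\[
\sup_P\PP_P\big(\|\hat w-w\|_\infty>(1-\epsilon)\beta\sigma\psi\big)\ge\tfrac12-o(1).
\]
Both lower bounds in this part hold even for equally likely classes and predictors with continuous marginal distributions.
\end{itemize}
\end{theorem}

The proof is in Appendix E. In particular, the minimax risk tends to zero if and only if $\log p=o(n)$ and $K=o\{n\log(n/\log p)\}$. For polynomial accuracy, the threshold on $K$ is exact.

\begin{corollary}
Let $0<r<1/2$, $0<\epsilon<1$ and $\log p=o(n^{1-2r})$. Put
\[
K^*=\frac{16c^2}{27\beta^2}\;n^{1-2r}\log\frac{n^{1-2r}}{\log p}.
\]
If $K\le(1-\epsilon)K^*$ and $\eta<\epsilon/10$, then $\sup_P\PP_P(\|\tilde w-w\|_\infty>cn^{-r})\to0$. If $K\ge(1+\epsilon)K^*$, then every estimator has $\sup_P\PP_P(\|\hat w-w\|_\infty>cn^{-r})\ge1/2-o(1)$.
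\end{corollary}

Finally, we consider ranking. Write $\operatorname{gap}(w,S)=\min_{S}w_{j,l}-\max_{S^c}w_{j,l}$. When $\operatorname{gap}(\tilde w,S)>0$, the $|S|$ highest estimated scores identify $S$ exactly.

\begin{theorem}[Ranking consistency property]
Let $0<\epsilon<1$.
\begin{itemize}
\item[i.] Assume (C3), $\eta<\epsilon/10$ and $\operatorname{gap}(w,S)\ge(2+\epsilon)\beta\sigma\psi$. Then $\PP(\operatorname{gap}(\tilde w,S)>0)\to1$.
\item[ii.] Assume (C3) and $p\to\infty$. For every rule $\hat S$ that keeps at most $p^{1-\epsilon}$ couples, there are laws $P$ and singletons $S$ with $\operatorname{gap}(w,S)\ge(2-\epsilon)\beta\sigma\psi$ and $\PP_P(S\subseteq\hat S)\to0$.
\item[iii.] Take $L=\log(np)$ and assume (C2) with $r=0$. If $\liminf\operatorname{gap}(w,S)>0$, then $\liminf\operatorname{gap}(\tilde w,S)>0$ almost surely.
\end{itemize}
\end{theorem}

Corollary 1 and Theorem 3 are proved in Appendix F. Part iii gives the conclusion of Theorem 2 of \cite{AMO}, which required balanced classes and $K^2\log(np)=o(n)$.

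\section{Comparison with the empirical filter}

\subsection{Accuracy}

The change of estimator is necessary. Consider the empirical score $\hat w=\sum_k\hat\pi_k|\hat\tau_k-\hat\tau|$ of \cite{AMO}, computed from the whole sample, and assume (C3). Take equally likely classes. Let $(X_1,X_2)$ be independent of $Y$, with the law $Q_0$ of Appendix E. Then $w_{1,2}=0$.

The function $x\mapsto\EE h(x,X')$ takes the values $1/2$ and $-1$ with probabilities $3/4$ and $1/4$, so its variance is $\sigma^2/4$. Hoeffding's central limit theorem \cite{Hoe} and Fatou's lemma give
\[
\EE\hat w_{1,2}\ge\sum_k\EE\big(\hat\pi_k|\hat\tau_k-\tau|\big)-\EE|\hat\tau-\tau|\ge\big(\sqrt{2/\pi}-o(1)\big)\sigma\sqrt{K/n}.
\]
Thus the empirical filter misses the minimax risk by a factor of order at least $\sqrt{\log(K/\log p)}$.

\subsection{Computational complexity}

Given the Taylor coefficients of $F$, each $U_k$ takes $O(B_k^2)$ arithmetic operations. Given $G$, formula \eqref{estB} takes $O(n\ell)$ operations, because only $n_2$ pairs $(k,i)$ contribute. For fixed $\eta$, the cost is therefore $O(n^2)$ per couple, as for a direct evaluation of Kendall's $\tau$.

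\section{Discussion}

We have found the order of the minimax uniform error of the KIF scores for all $n$, $K$ and $p$, and its exact constant under (C3). The constant has two factors. Bernstein's constant accounts for the corner of the absolute value, and $3\sqrt3/4$ is the largest asymptotic standard deviation of Kendall's $\tau$.

We do not determine the constant outside (C3). The converse in Theorem 3 allows the irrelevant couples to have small positive scores, as does the gap condition of \cite{AMO}. If their scores are known to be exactly zero, screening becomes a testing problem, to which that converse does not apply. Finally, the tuning constants were chosen for the proofs, and we make no claim about performance in small samples.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma 1}

A graph is quasi-complete if it consists of a clique, at most one further vertex joined to part of the clique, and isolated vertices. Ahlswede and Katona \cite{AK} proved that, for given numbers of vertices and edges, the sum of squared degrees is maximized by a quasi-complete graph or by the complement of one.

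Complementation preserves the variance of the degrees. In a quasi-complete graph on $N$ vertices with a clique of size $aN$, the degrees divided by $N$ have variance $a^3(1-a)+O(1/N)$. Hence, in every graph on $N$ vertices, this variance is at most $27/256+O(1/N)$.

Let $h_1(x)=\EE h(x,X')$ and $\zeta=\Var h_1(X)$. Draw $N$ independent observations, and join each pair $x,x'$ of them independently with probability $\{1+h(x,x')\}/2$. The normalized degree of the vertex at $x$ differs from $\{1+h_1(x)\}/2$ by $O(N^{-1/2})$ in $L^2$. So the variance of the normalized degrees converges in probability to $\zeta/4$. It follows that $4\zeta\le27/16=\sigma^2$. By Hoeffding's formula \cite{Hoe}, the variance in the lemma equals
\[
\frac{4(b-2)\zeta+2\Var h(X,X')}{b(b-1)}\le\frac{\sigma^2}{b}+\frac{2}{b(b-1)} .
\]
\done

\section{Proof of Lemma 2}

We first show that, for some absolute constant $C_F$,
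\begin{equation}\label{der}
\sup_{\mathbb R}|F^{(j)}|\le C_F\qquad\text{for all }j\ge1.
\end{equation}
Let $g$ be the probability density proportional to $x^{-4}\sin^4(x/4)$, and let $F_0$ be the convolution of $|x|$ with $g$. Then $F_0-|x|$ is bounded, $|F_0'|\le1$ and $F_0''=2g$. In particular, $F_0$ is entire of exponential type at most one. Bernstein's inequality \cite[Chapter 11]{Boas} says that $\sup_{\mathbb R}|H'|\le\sup_{\mathbb R}|H|$ for every entire $H$ of exponential type at most one. Applying it repeatedly to the bounded functions $F-F_0$ and $F_0'$ proves \eqref{der}.

Drop the index $k$ from $B_k,\Omega_k,U_k$ and $Z_{k,i}$. Put $f(x)=F(\Omega(x-t))/\Omega$, and let $H$ be its Taylor polynomial of degree $B$ at $t$. Since $|\tau_k-t|\le2$, Taylor's theorem and \eqref{der} give, for $0\le j\le B$,
\begin{equation}\label{tay}
|H^{(j)}(\tau_k)-f^{(j)}(\tau_k)|\le C_F\Omega^{j-1}r_j,\qquad r_j=\frac{(2\Omega)^{B+1-j}}{(B+1-j)!}.
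\end{equation}
For any real $s$, the expression
\[
\sum_{j=0}^B\frac{H^{(j)}(s)}{j!}\binom Bj^{-1}e_j(Z_1-s,\dots,Z_B-s)
\]
is symmetric, is affine in each $Z_i$, and equals $H(z)$ when all $Z_i=z$. These properties determine it, so it does not depend on $s$. For $s=t$ it is $U$. For $s=\tau_k$ its terms with $j\ge1$ are centered and orthogonal. With $v=\Var'(Z_1)$ and $(B)_j=B(B-1)\cdots(B-j+1)$, we obtain
\[
\EE'U=H(\tau_k),\qquad \Var'(U)=\sum_{j=1}^B\frac{H^{(j)}(\tau_k)^2\,v^j}{j!\,(B)_j}.
\]

Since $\Omega\le B/100$, we have $r_0/\Omega\le2(2e\Omega/B)^B/(B+1)\le2/B$. The bias bound now follows from \eqref{F} and \eqref{tay}.

For the variance, \eqref{der} and \eqref{tay} give
\begin{equation}\label{vs}
\Var'(U)\le\frac{C_F^2}{\Omega^2}\sum_{j=1}^B(1+r_j)^2\frac{(\Omega^2v)^j}{j!\,(B)_j}.
\end{equation}
We have $v\le1$, and $v\le(1+\eta)\sigma^2/b$ by Lemma 1.

If $j\le\eta B$, then $B+1-j\ge90\Omega$, so $r_j\le1$. Also $(B)_j\ge\{(1-\eta)B\}^j$. These indices contribute to the sum in \eqref{vs} at most
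\[
4\exp\Big\{\frac{\Omega^2v}{(1-\eta)B}\Big\}\le4\exp\Big\{\frac{(1-2\eta)^2(1+\eta)}{1-\eta}\,\ell\Big\}\le4e^{(1-\eta)\ell}.
\]
If $j>\eta B$, then $r_j\le e^{2\Omega}\le e^{j/5}$. Since $j!\ge(j/e)^j$ and $(B)_j\ge(B/e)^j$,
\[
\frac{(\Omega^2v)^j}{j!\,(B)_j}\le\Big(\frac{e^2\Omega^2}{jB}\Big)^j\le\Big(\frac{e^2\eta}{100}\Big)^j\le100^{-j}.
\]
These indices contribute at most $4\sum_{j\ge1}(e^{2/5}/100)^j\le1$. \done

\section{Proof of Lemma 3}

Writing $y=\sin^2\vartheta$, we have $\Phi_j(y)=\sin^2(d_j\vartheta)/(d_j\sin\vartheta)^2$, a normalized Fej\'er kernel. Thus $\Phi_j(0)=1$ and $0\le\Phi_j(y)\le\min\{1,1/(d_j^2y)\}$ on $(0,1]$. The polynomial $\phi_j$ has degree at most $4j(d_j-1)\le\Lambda$. It is divisible by $(1-\Phi_j)^{2j}$, and hence by $y^{2j}$. This proves the claim about the monomials.

The derivative of $\vartheta\mapsto|\cos\vartheta-t|$ has total variation at most $8$ over a period. Two integrations by parts give $|a_j|\le8/(\pi j^2)\le3/j^2$ for $j\ge1$. Also $|a_0|\le2$.

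Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients, a submultiplicative norm. The zeros of $T_d(1-2y)$ are positive, so its coefficients alternate in sign and its norm is $T_d(3)\le6^d$. Since $d_j\ge2$, we get $\|\Phi_j\|_1+\|1-\Phi_j\|_1\le6^{d_j}$. Therefore $\|\phi_j\|_1\le6^{4jd_j}\le36^\Lambda$. The Chebyshev recurrence gives $\|T_j\|_1\le3^j$, and so
\[
\|G\|_1\le2+5\cdot36^\Lambda3^{\Lambda/4}\le7e^{4\Lambda}.
\]

Finally, $1-\phi_j(y)$ is the probability that a binomial variable with parameters $4j$ and $\Phi_j(y)$ exceeds $2j$. Put $x=\Lambda\sqrt{y/32}$. Markov's inequality gives
\[
0\le1-\phi_j(y)\le\min\{1,2\Phi_j(y)\}\le\min\{1,j^2/x^2\}.
\]
The last minimum equals one for $j>\Lambda/4$, so it also accounts for the omitted terms of the expansion. Hence
\[
\big|G(y,z)-|z-t|\big|\le3\sum_{j\ge1}\min(j^{-2},x^{-2})\le\frac9x\le\frac{51}{\Lambda\sqrt y}.
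\]
\done

\section{Proof of Theorem 1}

First we prove i. In the two cases where we set $\tilde w=0$, either $n<2/\eta$ or $n\le C\ell$. Then \eqref{psi} gives $\psi\ge1/C_\eta$, and the claim follows from $w\le2$.

Otherwise, fix a couple and put $x=(u+2)L$. In each case below we use at most four deviation bounds, each of which fails with probability at most $2e^{-x}$. A union bound over the couples then gives a total failure probability of at most $4p^2e^{-x}\le4e^{-uL}$. The first bound comes from the bounded differences inequality applied to $t$:
\begin{equation}\label{pil}
\Big|\sum_k\pi_k|\tau_k-t|-w\Big|\le|t-\tau|\le C_\eta\sqrt{x/n}.
\end{equation}

\paragraph{Large classes.}
Hoeffding's inequality, given $t$, yields
\begin{equation}\label{wts}
\Big|\sum_k(\hat\pi_k-\pi_k)|\tau_k-t|\Big|\le C\sqrt{x/n}.
\end{equation}
The classes with $B_k=0$ contribute at most $2bK/n_1$ to $\sum_k\hat\pi_k|\tau_k-t|$. The remaining sums in this case run over the classes with $B_k\ge1$. For these, $bB_k\le N_k<b(B_k+1)$, and so
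\[
N_k/B_k\le2b,\qquad N_k/\sqrt{bB_k}\le\sqrt{N_k}+\sqrt b,\qquad \Omega_k\ge\sqrt{N_k}/C_\eta .
\]
Lemma 2 and the inequality $\sum_k\sqrt{N_k}\le\sqrt{Kn_1}$ give
\begin{align}
\sum_k\hat\pi_k\big|\EE'U_k-|\tau_k-t|\big|
&\le\frac{\beta\sigma}{1-2\eta}\sqrt{\frac K{n_1\ell}}+\frac{C_\eta K}n\nonumber\\
&\le(1+4\eta)\beta\sigma\psi+\frac{C_\eta K}{n}.\label{bias}
\end{align}

It remains to compare $\tilde w$ with $\sum_k\hat\pi_k\EE'U_k$. Given $t$ and the labels, the $Z_{k,i}$ are independent. Changing one of them changes $\sum_k\hat\pi_kA_k$ by at most $4b/n_1$. By bounded differences,
\begin{equation}\label{plug}
\Big|\sum_k\hat\pi_k(A_k-\EE'A_k)\Big|\le C_\eta\sqrt{x/n}.
\end{equation}
Put $D_k=\hat\pi_k(U_k-A_k)$. Since $\EE'(A_k-|\tau_k-t|)^2\le1/B_k$, Lemma 2 gives $\EE'D_k^2\le C_\eta e^{(1-\eta)\ell}N_k/n^2$. Hence $V:=\sum_k\EE'D_k^2\le C_\eta\kappa^2L$. The inequality $|z-[z]_\kappa|\le z^2/\kappa$ shows that truncation changes the mean of $\sum_kD_k$ by at most $V/\kappa$. Bernstein's inequality for independent bounded variables now gives
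\begin{equation}\label{clip}
\Big|\sum_k\big([D_k]_\kappa-\EE'D_k\big)\Big|\le\frac V\kappa+\sqrt{2Vx}+2\kappa x\le C_\eta u\kappa L .
\end{equation}
By \eqref{psi}, $\sqrt{L/n}\le\kappa L\le\sqrt{e\ell}\,e^{-\eta\ell/2}\psi$. Also $K/n\le\psi\sqrt{K\ell/n}$. Combining \eqref{pil}--\eqref{clip}, we find that with probability at least $1-4e^{-uL}$,
\begin{equation}\label{main}
\|\tilde w-w\|_\infty\le\psi\Big\{(1+4\eta)\beta\sigma+C_\eta\sqrt{K\ell/n}+C_\eta u\sqrt\ell\,e^{-\eta\ell/2}\Big\}.
\end{equation}
This proves i when $n\ge K\ell$.

\paragraph{Small classes.}
Condition on $t$, and let $y_{k,i}=\PP(I_{k,i,0}=1)$. Then $\sum_iy_{k,i}=n_2\pi_k$. By independence of the batches, the mean of \eqref{estB} is $n_2^{-1}\sum_{k,i}y_{k,i}G(y_{k,i},\tau_k)$.

With $\mu=n_2\pi_k$, we have $y_{k,i}\le\min(1,\mu^i/i!)$. If $\mu\le1$, this gives $\sum_i\sqrt{y_{k,i}}\le C\sqrt\mu$. If $\mu>1$, then $y_{k,i}\le4^{-i}$ for $i\ge4e\mu$, so the sum is at most $C\mu$. Note also that $n_2\ge n/(C\ell)$. By Lemma 3, the bias of $\tilde w$ for $\sum_k\pi_k|\tau_k-t|$ is at most
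\[
\frac{51}{n_2\Lambda}\sum_{k,i}\sqrt{y_{k,i}}\le\frac C\Lambda\Big(\sqrt{\frac K{n_2}}+1\Big)\le C\Big(\sqrt{\frac K{n\ell}}+\frac1\ell\Big)\le C\psi .
\]
The last step uses $n<K\ell$.

Given the labels, the inner sums in \eqref{estB} are independent across $(k,i)$, because they use disjoint observations. They are bounded by $\|G\|_1$, and only the $n_2$ sums with $I_{k,i,0}=1$ can be nonzero. By Hoeffding's inequality, $\tilde w$ is within $\|G\|_1\sqrt{2x/n_2}$ of $\EE'\tilde w$.

Next, $\EE'\tilde w$ is a function of $(\Lambda+1)n_2$ independent labels. Changing one label affects the indicators of at most two pairs $(k,i)$, so it changes this function by at most $4\|G\|_1/n_2$. By bounded differences, $\EE'\tilde w$ is within $\|G\|_1\sqrt{8(\Lambda+1)x/n_2}$ of its mean. By Lemma 3 and \eqref{psi}, the two deviations add up to at most
\[
C\ell e^{2\ell/5}\sqrt{uL/n}\le Cu\psi .
\]
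Together with \eqref{pil}, this completes the proof of i.

\medskip
Now we prove ii. Put $a=K/L$ and $y=m/L$. By \eqref{psi}, $\psi=o(n^{-r})$ holds if and only if $y\to\infty$ and $a/\log(e+a)=o(y)$. The function $a/\log(e+a)$ is increasing. At $a=\epsilon y\log y$, with $\epsilon>0$ fixed, it is asymptotic to $\epsilon y$. Hence $\psi=o(n^{-r})$ is equivalent to (C2). Apply i with $u=cn^{-r}/(C_\eta\psi)\to\infty$. On the event $\|\tilde w-w\|_\infty\le cn^{-r}$, every couple with $w>2cn^{-r}$ is selected, and no couple with $w=0$ is.

For iii, note that $\ell\to\infty$ and $K\ell/n\to0$ under (C3), and take $u=\ell$ in \eqref{main}. \done

\section{Proof of Theorem 2}

Integrating Theorem 1.i over $u$, with $\eta=1/10$, gives $\mathcal R\le C\psi$. The zero estimator gives $\mathcal R\le2$. Under (C3), integrating \eqref{main} gives $\limsup\mathcal R/\psi\le(1+4\eta)\beta\sigma$ for every $\eta$. This proves the upper bounds.

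For the lower bounds, we place priors with matching moments \cite{LNS,CL} on a couple chosen at random, as in sparse signal detection \cite{IS}.

\subsection{A family of distributions}

Let $V$ be uniform on $(0,1)$. Let $Q^+$ and $Q^-$ be the laws of $(V,V)$ and $(1+V,-V)$, and put
\[
Q_x=(\tfrac34+x)Q^++(\tfrac14-x)Q^-,\qquad |x|\le\tfrac18 .
\]
We call the component from which an observation comes its type. Almost surely, two observations are concordant if both have type $+$, and discordant otherwise. Thus $Q_x$ has Kendall's $\tau$ equal to $\frac18+\varphi(x)$, where $\varphi(x)=3x+2x^2$. Note that $|\varphi'|\le4$ and $|\varphi(x)|=3|x|+2x|x|$. A word $\xi\in\{+,-\}^N$ of types with $N_+$ plus signs has probability
\[
f_\xi(x)=(\tfrac34+x)^{N_+}(\tfrac14-x)^{N-N_+}.
\]

Let $M=\lfloor p/2\rfloor$. Given $Y=k$, let the couples $(X_{2i-1},X_{2i})$, $i\le M$, be independent with laws $Q_{x_{ik}}$. We call them the basic couples. If $p$ is odd, let $X_p$ be an independent uniform variable. Put $\bar x_i=\sum_k\pi_kx_{ik}$. The $i$th basic couple has overall law $Q_{\bar x_i}$, so its score $w_i$ satisfies
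\begin{equation}\label{basic}
w_i=\sum_k\pi_k|\varphi(x_{ik})-\varphi(\bar x_i)|,\qquad\Big|w_i-\sum_k\pi_k|\varphi(x_{ik})|\Big|\le4|\bar x_i| .
\end{equation}

Now take two predictors from different basic couples $i$ and $i'$. They are independent within each class, so all $\tau_k$ vanish. Their overall law is the product of its marginals plus $\sum_k\pi_kx_{ik}x_{i'k}-\bar x_i\bar x_{i'}$ times a signed measure of norm $4$. Kendall's $\tau$ is $2$-Lipschitz in this norm. Hence their score is at most
\begin{equation}\label{cross}
8\Big|\sum_k\pi_kx_{ik}x_{i'k}-\bar x_i\bar x_{i'}\Big| .
\end{equation}
A couple containing the extra predictor has score zero.

\subsection{A general lower bound}

Let $\Pi$ be a law on $[\lambda_0,\theta\lambda_0]$ with finite support, where $\lambda_0>0$. Let $\nu$ and $\nu_\lambda$, for $\lambda$ in this support, be symmetric laws on $[-x_*,x_*]$, where $x_*\le1/8$. Let $\lambda\sim\Pi$, and let $N$ be Poisson with mean $\lambda$. For words $\xi$ of length $N$, define
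\[
q_0(\xi)=\int f_\xi\,d\nu,\qquad q_1(\xi)=\EE\Big(\int f_\xi\,d\nu_\lambda\,\Big|\,N\Big),\qquad
\chi(N)=\sum_\xi\frac{\{q_1(\xi)-q_0(\xi)\}^2}{q_0(\xi)} .
\]
Put $\delta(\lambda)=3\int|x|\,d(\nu_\lambda-\nu)$ and $\Delta=\EE\{\lambda\delta(\lambda)\}/\EE\lambda$.

\begin{lemma}
Suppose that, along a sequence of problems, $\Delta>0$ and
\begin{itemize}
\item[(a)] $K\lambda_0\to\infty$ and $K\lambda_0\ge(1+\eta)n$ for a fixed $\eta>0$;
\item[(b)] $\EE\chi(N)=o(e^{-\ell})$;
\item[(c)] $x_*\theta\sqrt{L/K}=o(\Delta)$.
\end{itemize}
Then $\mathcal R\ge(1-o(1))\Delta/2$. For each fixed $\epsilon\in(0,1)$, every estimator has error above $(1-\epsilon)\Delta/2$ with probability at least $1/2-o(1)$ under some law.

If moreover $p\to\infty$ and a rule $\hat S$ keeps at most $p^{1-\epsilon}$ couples, then there are laws and singletons $S$ with $\operatorname{gap}(w,S)\ge(1-o(1))\Delta$ and $\PP(S\subseteq\hat S)\to0$.
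\end{lemma}

\noindent{\it Proof.}
Draw $\lambda_1,\dots,\lambda_K$ independently from $\Pi$, and put $\pi_k=\lambda_k/\sum_{k'}\lambda_{k'}$. Under $\PP_0$, draw all $x_{ik}$ independently from $\nu$. Under $\PP_1$, do the same, except that $x_{Ik}\sim\nu_{\lambda_k}$ for one uniformly chosen index $I\le M$. In both cases, then draw independent observations from the resulting law.

\smallskip\noindent{\it Step 1: the scores.}
Put $w_0=3\int|x|\,d\nu$. Given the $\lambda_k$ and $I$, consider the sums
\[
\bar x_i,\qquad\sum_k\pi_kx_{ik}x_{i'k}\quad(i<i'),\qquad\sum_k\pi_k|\varphi(x_{ik})| .
\]
There are at most $p^2$ of them. Each has independent terms bounded by $4x_*\pi_k$, and $\sum_k\pi_k^2\le\theta/K$. By Hoeffding's inequality and (c), they are all within $o(\Delta)$ of their conditional means, with probability tending to one.

By symmetry, the first two kinds of sums have mean zero. The third has mean $w_0$, except for $i=I$ under $\PP_1$, where its mean is $w_0+\sum_k\pi_k\delta(\lambda_k)$. The variable $\sum_k\lambda_k\{\delta(\lambda_k)-\Delta\}$ is centered, with standard deviation at most $6x_*\theta\lambda_0\sqrt K$. Dividing by $\sum_k\lambda_k\ge K\lambda_0$ and using (c), we get $\sum_k\pi_k\delta(\lambda_k)=\Delta+o_P(\Delta)$.

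By \eqref{basic} and \eqref{cross}, the following hold with probability tending to one. Under $\PP_0$, the largest score is $w_0+o(\Delta)$. Under $\PP_1$, we have $w_I=w_0+\Delta+o(\Delta)$, and all other scores are at most $w_0+o(\Delta)$.

\smallskip\noindent{\it Step 2: the data.}
Reveal a Poisson number of observations, with mean $\sum_k\lambda_k$. By (a), they include the first $n$ with probability tending to one. The revealed labels have the same law under $\PP_0$ and $\PP_1$, and the class counts $N_k$ are independent copies of $N$. Given the labels, the $\lambda_k$ are independent, and $\lambda_k$ has the law of $\lambda$ given $N=N_k$.

Let $\xi_{ik}$ be the word of types of basic couple $i$ in class $k$. The likelihood ratio of the revealed data is
\[
\frac1M\sum_{i=1}^M\mathcal L_i,\qquad\mathcal L_i=\prod_k\frac{q_1(\xi_{ik})}{q_0(\xi_{ik})}.
\]
Under $\PP_0$ and given the labels, the $\mathcal L_i$ are independent, with mean one and second moment $\prod_k\{1+\chi(N_k)\}$. Since $Ke^{-\ell}\le L$, (b) and Markov's inequality provide $\epsilon_n\to0$ such that the event $\mathcal E=\{\sum_k\chi(N_k)\le\epsilon_nL\}$ has probability tending to one. On $\mathcal E$, the conditional variance of the likelihood ratio is at most
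\[
\frac{p^{\epsilon_n}-1}{M}\le3\epsilon_np^{\epsilon_n-1}\log p\to0 .
\]
Hence the laws of the first $n$ observations under $\PP_0$ and $\PP_1$ are at total variation distance $o(1)$.

\smallskip\noindent{\it Step 3: conclusion.}
For an estimator $\hat w$, let $T$ be the projection of $\max_{j<l}\hat w_{j,l}-w_0$ on $[0,\Delta]$. On the events of Step 1, the error is at least $T-o(\Delta)$ under $\PP_0$, and at least $\Delta-T-o(\Delta)$ under $\PP_1$. By Step 2,
\[
\EE_0T+\EE_1(\Delta-T)=(1-o(1))\Delta,\qquad\PP_0(T\ge\Delta/2)+\PP_1(T<\Delta/2)=1-o(1).
\]
This proves the two claims about estimation.

For a rule $\hat S$, define its output to be empty when fewer than $n$ observations are revealed. This changes probabilities by $o(1)$. Identify $i$ with the $i$th basic couple. By the Cauchy--Schwarz inequality,
\[
\PP_1(I\in\hat S,\ \mathcal E)=\EE_0\Big(\frac{\one_{\mathcal E}}M\sum_i\mathcal L_i\one\{i\in\hat S\}\Big)\le\Big(\frac{p^{\epsilon_n}p^{1-\epsilon}}{M}\Big)^{1/2}\to0 .
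\]
Thus $\PP_1(I\in\hat S)\to0$. Some parameter value in the event of Step 1 therefore satisfies the last claim, with $S=\{I\}$. \done

\medskip
We apply Lemma 4 using the following result \cite[Lemma 1]{CL}, stated after rescaling. For every even $D\ge2$ and every $R>0$, there are symmetric laws $\rho_0,\rho_1$ on $[-R,R]$ that have the same moments up to order $D$ and satisfy
\begin{equation}\label{mm}
\int|x|\,d(\rho_1-\rho_0)=2RE_D .
\end{equation}

\subsection{The exact constant}

Assume (C3) and fix $\eta\in(0,1/10]$. Let $\Pi$ be the point mass at $\lambda=(1+\eta)n/K$, so that the classes are equally likely. Let $D$ be the smallest even integer that is at least $(1+\eta)\ell/\eta$, and put
\[
R=\frac{\sqrt{3\ell/\lambda}}{4\sinh\eta}\to0 .
\]
Take $\rho_0,\rho_1$ as in \eqref{mm}. We add a small common component to both, chosen so that it dominates the difference of the two mixtures.

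For $z=z(\vartheta)=R\cos(\vartheta+\mathrm i\eta)$, define
\[
W=|\tfrac34+z|+|\tfrac14-z|,\qquad x(\vartheta)=\frac{|\frac34+z|}{W}-\frac34 .
\]
Then $|f_\xi(z)|=W^Nf_\xi(x(\vartheta))$ for every word of length $N$. We have $(\operatorname{Im}z)^2\le3\ell/(16\lambda)$, and $|a+\mathrm iy|\le a+y^2/(2a)$ for $a>0$. So, uniformly in $\vartheta$,
\[
1\le W\le1+\frac{(\operatorname{Im}z)^2}{2(\frac34+\operatorname{Re}z)(\frac14-\operatorname{Re}z)}\le\bar W,\qquad\text{where }\ \bar W=1+\big(\tfrac12+o(1)\big)\frac\ell\lambda .
\]
Also $x(\vartheta)=\operatorname{Re}z+O(R^2)$, so $|x(\vartheta)|\le2R$ eventually. Let $\mu$ be the law of $\pm x(\vartheta)$, with $\vartheta$ uniform on $[0,2\pi]$ and an independent fair sign. Set
\[
\nu=(1-\eta)\rho_0+\eta\mu,\qquad\nu_\lambda=(1-\eta)\rho_1+\eta\mu .
\]

Expand $f_\xi(x)=\sum_jb_jT_j(x/R)$. For $j\ge1$, shifting the contour in the Fourier integral gives
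\[
|b_j|=\frac{e^{-j\eta}}{\pi}\Big|\int_0^{2\pi}f_\xi(z(\vartheta))e^{\mathrm ij\vartheta}\,d\vartheta\Big|\le4e^{-j\eta}\bar W^N\int f_\xi\,d\mu\le\frac4\eta e^{-j\eta}\bar W^Nq_0(\xi).
\]
The terms with $j\le D$ have the same integral under $\rho_0$ and $\rho_1$. Therefore
\[
|q_1(\xi)-q_0(\xi)|\le2\sum_{j>D}|b_j|\le C_\eta e^{-D\eta}\bar W^Nq_0(\xi).
\]
It follows that
\[
\EE\chi(N)\le C_\eta e^{-2D\eta}\exp\{\lambda(\bar W^2-1)\}\le C_\eta e^{-(1+2\eta-o(1))\ell},
\]
which is (b). Condition (a) is immediate. By \eqref{mm} and $DE_D\to\beta$,
\begin{equation}\label{Delta}
\Delta=6(1-\eta)RE_D=\big(1+o(1)\big)\frac{(1-\eta)\eta}{(1+\eta)^{3/2}\sinh\eta}\cdot2\beta\sigma\psi .
\end{equation}
With $x_*=2R$ and $\theta=1$, we have $x_*\sqrt{L/K}/\Delta=O(\ell e^{-\ell/2})\to0$, which is (c). The fraction in \eqref{Delta} tends to one as $\eta\to0$. Hence Lemma 4 proves the lower bounds in part ii.

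\subsection{Small classes}

Suppose that $\ell\to\infty$ and $n=O(K\ell)$. We show that $\liminf\mathcal R/\min(1,\psi)>0$. Here the class probabilities are random as well. The construction uses the fact that a polynomial without low-order terms is small near zero, an idea from Lorentz's work on incomplete polynomials \cite{Lor}. Put
\[
\lambda_0=\max(2n/K,1/\ell),\qquad\lambda_1=\max(\ell,4\lambda_0)=O(\ell),\qquad J=\lceil12\lambda_1\rceil .
\]
Let $D$ be the smallest even integer that is at least $54\sqrt{\lambda_0\lambda_1}+2$.

Let $y_0,\dots,y_J$ be the extremal points of the Chebyshev polynomial of degree $J$ on $[2\lambda_0,\lambda_1]$, in increasing order. Let $s_0,\dots,s_J$ be the values at $\lambda_0$ of the corresponding Lagrange basis polynomials. These values alternate in sign. Interpolating the Chebyshev polynomial and using $T_J(1+a)\le e^{J\sqrt{2a}}$, we obtain
\[
\sum_i|s_i|=T_J\Big(1+\frac{2\lambda_0}{\lambda_1-2\lambda_0}\Big)\le e^{J\sqrt{8\lambda_0/\lambda_1}}\le e^{37\sqrt{\lambda_0\lambda_1}}\le2^{D-2}.
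\]
Let $\omega$ be the signed measure with mass $1$ at $\lambda_0$ and mass $-s_i(\lambda_0/y_i)^D$ at each $y_i$. Lagrange's formula gives
\begin{equation}\label{van}
\int\lambda^j\,d\omega=0\qquad(D\le j\le D+J).
\end{equation}
Moreover $\sum_iy_i|\omega(\{y_i\})|\le\lambda_02^{1-D}\sum_i|s_i|\le\lambda_0/2$. So the total variation norm satisfies $1\le\|\omega\|\le5/4$, and $\int\lambda\,d\omega\ge\frac13\int\lambda\,d|\omega|$.

Take $\Pi=|\omega|/\|\omega\|$, and take $\rho_0,\rho_1$ from \eqref{mm} with $R=1/8$. Let $\nu=(\rho_0+\rho_1)/2$. Let $\nu_\lambda=\rho_1$ if $\omega(\{\lambda\})>0$, and $\nu_\lambda=\rho_0$ otherwise. Then $\delta(\lambda)=\pm3E_D/8$, with the sign of $\omega(\{\lambda\})$, and so $\Delta\ge E_D/8$. Since $D=O(\sqrt{\lambda_0\ell})$, the ratio $\Delta/\min(1,\psi)$ is bounded away from zero.

It remains to check the conditions of Lemma 4. Condition (a) holds because $K\lambda_0=\max(2n,K/\ell)$. Condition (c) holds because $1/\Delta=O(\ell)$, $\theta=\lambda_1/\lambda_0=O(\ell^2)$ and $L/K=O(e^{-\ell})$.

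For (b), write $\omega[N]=\int e^{-\lambda}\lambda^N/N!\,d\omega$, and define $|\omega|[N]$ in the same way. The count $N$ has probability mass function $|\omega|[N]/\|\omega\|$, and
\[
q_1(\xi)-q_0(\xi)=\frac{\omega[N]}{|\omega|[N]}\int f_\xi\,d\Big(\frac{\rho_1-\rho_0}2\Big).
\]
The last integral vanishes for $N\le D$, and its absolute value never exceeds $q_0(\xi)$. Hence $\EE\chi(N)\le\sum_{N>D}|\omega[N]|$. Expanding $e^{-\lambda}$ and using \eqref{van}, we get
\[
\sum_{N>D}|\omega[N]|\le\sum_{N>D}\sum_{i\ge0}\frac{|\int\lambda^{N+i}d\omega|}{N!\,i!}\le\frac54\sum_{j>J}\frac{(2\lambda_1)^j}{j!}\le\frac54\,2^{-J}=o(e^{-\ell}).
\]
So Lemma 4 applies and gives the claim.

\subsection{Completion of the proof}

We first show that, for all $n$, $K$ and $p$,
\begin{equation}\label{par}
\mathcal R\ge\tfrac1{32}\min\big(1,\sqrt{L/n}\big).
\end{equation}
Take equally likely classes and $a=\frac18\min(1,\sqrt{L/n})$. Under $\PP_0$, let all $x_{ik}=0$, so that all scores vanish. Under $\PP_1$, choose $I$ uniformly and change $x_{Ik}$ to $a$ for $k\le\lfloor K/2\rfloor$. These classes have total probability $\alpha\in[1/3,1/2]$. By \eqref{basic}, $w_I\ge6\alpha(1-\alpha)a\ge a$.

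Under $\PP_0$ and given the labels, the likelihood ratios of the basic couples are independent, with second moment at most $(1+16a^2/3)^n\le p^{1/12}$. The chi-square divergence between the two laws of the data is therefore at most $(p^{1/12}-1)/M\le1$. So their total variation distance is at most $1/2$. Let $T$ be the projection of $\max_{j<l}\hat w_{j,l}$ on $[0,a]$. The two risks add up to at least $\EE_0T+\EE_1(a-T)\ge a/2$, which proves \eqref{par}.

Suppose now that the lower bound in part i is false. Then $\mathcal R/\min(1,\psi)\to0$ along some sequence of triples $(n,K,p)$. After passing to a subsequence, one of three cases holds.
\begin{itemize}
\item $\ell$ is bounded. This contradicts \eqref{par} and \eqref{psi}.
\item $\ell\to\infty$ and $n=O(K\ell)$. This contradicts Section E.4.
\item (C3) holds. This contradicts Section E.3.
\end{itemize}
This proves part i. \done

\section{Proofs of Corollary 1 and Theorem 3}

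We begin with the corollary. Suppose that $K/K^*\to\alpha\in(0,\infty)$. Then $\ell\sim\log(m/L)\to\infty$ and $n/(K\ell)\asymp n^{2r}/\ell^2\to\infty$. So (C3) holds, and $\beta\sigma\psi\sim\sqrt\alpha\,cn^{-r}$.

For the first assertion, it suffices to consider subsequences along which $K/K^*\to\alpha\in[0,1-\epsilon]$. If $\alpha=0$, apply Theorem 1.ii. Otherwise apply Theorem 1.iii, noting that $(1+5\eta)\sqrt{1-\epsilon}<1$. For the second assertion, restrict attention to laws that use only $\lceil(1+\epsilon)K^*\rceil$ of the classes, and apply Theorem 2.ii with a sufficiently small value of its $\epsilon$.

For Theorem 3, we use the inequality
\[
\operatorname{gap}(\tilde w,S)\ge\operatorname{gap}(w,S)-2\|\tilde w-w\|_\infty .
\]
Part i then follows from Theorem 1.iii. Part ii follows from the last claim of Lemma 4 and \eqref{Delta}, with $\eta$ small enough. For part iii, (C2) gives $\psi\to0$. Theorem 1.i with $u=2$ bounds the probability that $\|\tilde w-w\|_\infty>2C_\eta\psi$ by $4n^{-2}$. By the Borel--Cantelli lemma, $\|\tilde w-w\|_\infty\to0$ almost surely, and the claim follows. \done

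\end{document}
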